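\documentclass[11pt, twoside]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\newtheorem{theor}{Theorem}[section]
\newtheorem{lem}[theor]{Lemma}
\newtheorem{prop}[theor]{Proposition}
\newtheorem{cor}[theor]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[theor]{Definition}
\newtheorem{exam}[theor]{Example}
\newtheorem{rem}[theor]{Remark}
\numberwithin{equation}{section}

\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcB}{\mathcal{B}}
\newcommand{\mfm}{\mathfrak{m}}
\newcommand{\mbbP}{\mathbb{P}}
\newcommand{\mbbE}{\mathbb{E}}
\newcommand{\mbbT}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\KL}{\mathrm{KL}}

\title[Short explanations for neural networks]{Short explanations for feedforward neural networks with uniformly continuous aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

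\begin{document}

\begin{abstract}
We consider feedforward neural networks with a fixed number of layers and fixed aggregation functions that are uniformly continuous in the maximum norm, such as average, maximum and median. The weights are bounded but otherwise arbitrary, and the layers may have any widths. The inputs are independent and have a common distribution whose support is a compact interval. We prove that, for every fixed $\varepsilon > 0$, every input outside a set of probability $\delta$ has a short explanation: a set of at most $(\log(1/\delta))^C$ input neurons whose values predict the output within $\varepsilon$ with probability $0.99$. Here $C$ does not depend on the widths or the weights. The bound is optimal apart from the value of $C$, and the assumption on the support is necessary. It follows that the output is concentrated, with error probability $3e^{-k^c/2}$, whenever no $k$ input neurons can move its typical value. We also prove that, with the same accuracy and outside a set of probability $\delta$, the whole network can be replaced by a decision list in which every rule reads at most $\exp(C(\log\log(1/\delta))^7)$ inputs.
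\end{abstract}

\maketitle

\section{Introduction}

\noindent
A large neural network (NN) may use millions of connections to produce one number. One would like to predict that number from partial information, and to say which part of the input is responsible for it. Koponen \cite{Kop} studies these questions for multilayer feedforward NNs whose activation functions are given by continuous aggregation functions. She assumes that the widths are polynomial in the number $n$ of inputs, that the inputs are independent and identically distributed, and that the weights entering each neuron follow a density which depends only on the layer. She proves that the output is then close to a constant $\psi$ with probability $1 - e^{-cn}$, and that two layers suffice to produce the same $\psi$. She names more flexible weights and other input distributions as the main directions for further work.

Here we make no assumption about the distribution of the weights or about the widths. The output is then in general not concentrated, so there is something to explain. We use a notion of explanation that is common in machine learning \cite{RSG, WMHK}: a set $S$ of input neurons explains the output on the input $x$ if the output is likely to stay almost the same when we keep $x$ on $S$ and resample the other inputs. The outputs that most need an explanation are the rare ones. So the main question is how large $S$ must be if only a very small proportion $\delta$ of the inputs may remain unexplained.

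\medskip

\noindent
{\bf Main result, in a simplified formulation.} {\em
Fix the number of layers, a bound on the weights, and activation functions given by aggregation functions that are uniformly continuous in the maximum norm. Let the inputs be independent, with a fixed common distribution whose support is a compact interval. For every $\varepsilon > 0$ there is $C$ such that the following hold for all widths, all weights and all $0 < \delta \leq 1/100$.
\begin{enumerate}
\item Every input outside a set of probability $\delta$ has an explanation, with accuracy $\varepsilon$ and confidence $0.99$, that consists of at most $(\log(1/\delta))^C$ input neurons.
\item Outside a set of probability $\delta$, the output is within $\varepsilon$ of the value of a decision list in which every rule reads at most $\exp(C(\log\log(1/\delta))^7)$ input neurons.
\end{enumerate}
}

\medskip

\noindent
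The precise statements are Theorems~\ref{explanations} and~\ref{lists}. For example, all inputs but a proportion $n^{-100}$ are explained by $(\log n)^{O(1)}$ neurons. The set $S$ has to depend on the input, since a set that serves all these inputs may need a power of $1/\delta$ elements (Example~\ref{ex dependence}). The bound in~(1) is optimal apart from the value of $C$ (Example~\ref{ex exponent}), and~(1) fails for every distribution whose support is not an interval (Example~\ref{ex support}).

There are three consequences. The first is a criterion for concentration that applies to arbitrary weights: the output has stretched exponential concentration in $n$ if and only if it is stable under fixing some positive power of $n$ inputs (Corollary~\ref{concentration}). The second is that three layers of maximum and minimum, applied to interval tests of single inputs, approximate the function computed by the network, with a size bound that does not depend on its widths (Corollary~\ref{three layers}). The third concerns dependent inputs. If the input distribution has relative entropy $H$ with respect to the product distribution, then explanations of size polynomial in $H$ suffice (Corollary~\ref{dependent}).

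The results have limits. They assert that explanations exist and give no fast algorithm for finding them. The continuity assumption excludes sums of $n$ terms normalized by $\sqrt{n}$, which have no short explanations. The results also do not contain the theorem of \cite{Kop}, which allows a disconnected support and has a better rate under its stronger assumptions on the weights.

\subsection*{Related work and further research}

The closest earlier results are junta theorems, which descend from \cite{KKL, Fri}. Austin \cite{Aus16} proved that a function on $[0,1]^n$ which is Lipschitz in the maximum norm is close to a function of boundedly many coordinates; see also \cite{BEFKS}. Dinur, Friedgut and Regev \cite{DFR} proved a theorem of this kind for independent sets in graph powers, with polynomial dependence on the error probability. Such theorems use one set of coordinates for all inputs, so they cannot give less than a power of $1/\delta$ in~(1). Lemma~\ref{junta} below is a continuous version of them and is not claimed as new. Probabilistic explanations are studied in \cite{BLT, RSG, WMHK}. In \cite{BLT} their size is bounded in terms of the certificate complexity of a Boolean model.

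Our main tool, Proposition~\ref{boost}, says that a small neighbourhood of a set of measure $\delta$ becomes almost certain after fixing polylogarithmically many coordinates. It resembles the spread lemma \cite{ALWZ}, and Proposition~\ref{cover} resembles the theorem of Park and Pham \cite{PP}. Those results multiply a density by a logarithmic factor, whereas we can only afford a small additive change. Another related theory is global hypercontractivity \cite{KLLM}.

The proofs use hypercontractivity as in \cite{KKL, Fri}, coordinatewise couplings as in \cite{Ros, Mar}, and the covering argument of Vitali. The main step is to replace a rare set by a function on it which is almost extremal for a hypercontractive inequality. This function satisfies such an inequality itself, with a constant that does not depend on how rare the set is. The general strategy of passing to a well behaved piece of a measure also occurs in \cite{ALWZ, Aus18}.

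We do not know whether the rules in~(2) can be given polylogarithmic length. It would also be interesting to know how efficiently the explanations in~(1) can be found.

\subsection*{Preliminaries}

We write $[n] := \{1, \ldots, n\}$. If $x$ has coordinates indexed by $[n]$ and $S \subseteq [n]$, then $x_S$ and $x_{-S}$ are its restrictions to $S$ and to $[n] \setminus S$. Logarithms are natural unless a base is shown. All sets and functions are Borel.

The relative entropy of probability measures is $\KL(\alpha \| \alpha') := \int \log (d\alpha/d\alpha') \, d\alpha$. We use its chain rule, its joint convexity, and the fact that it does not increase under measurable maps \cite{CT}. The last fact, applied to the indicator of an event $G$, gives
\begin{equation}\label{entropy and events}
\alpha(G) \log\big(1/\alpha'(G)\big) \leq \KL(\alpha \| \alpha') + \log 2.
\end{equation}

\section{Aggregation functions}

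\noindent
Fix a real number $\mfm \geq 1$. As in \cite{Kop}, an {\em aggregation function} is a symmetric function from the nonempty finite sequences in $[-\mfm, \mfm]$ to $[-\mfm, \mfm]$.

\begin{defin}\label{uniform}
An aggregation function $F$ is {\em uniformly continuous} if for every $\varepsilon > 0$ there is $r > 0$ with the following property: if two sequences $x$ and $y$ have the same length and $\max_i |x_i - y_i| \leq r$, then $|F(x) - F(y)| \leq \varepsilon$.
\end{defin}

\noindent
This is the first of the two conditions in the definition of a continuous aggregation function in \cite{Kop}. The second condition will not be needed. Average, maximum, minimum and median are uniformly continuous with $r = \varepsilon$, because they are monotone and commute with the addition of a constant. If $F$ is uniformly continuous and $h : [-\mfm, \mfm] \to [-\mfm, \mfm]$ is continuous, then $h \circ F$ is uniformly continuous.

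\section{Model theoretic representation}

\noindent
We use the representation of \cite{Kop}. Fix $\rho \geq 2$. An NN is a finite continuous structure $\mcB$ with unary relations $L_1, \ldots, L_\rho$ for the layers and a real valued binary relation $E$ for the weights. A {\em state} of $\mcB$ is an expansion $\mcA$ by a real valued unary relation $P$ which gives the values of the neurons. We make the following assumptions.

\begin{enumerate}
\item[(A1)] The layers are nonempty and partition the domain. We have $L_1 = [n]$ for some $n$ and $L_\rho = \{o\}$. Weights and values belong to $[-\mfm, \mfm]$.

\item[(A2)] For $i = 2, \ldots, \rho$ we are given a uniformly continuous aggregation function $F_i$ and a continuous function $g_i : [-\mfm, \mfm]^2 \to [-\mfm, \mfm]$.

\item[(A3)] In every state $\mcA$, the value of a neuron $b \in L_i$, $i \geq 2$, is
\[
P^\mcA(b) = F_i\Big( \big( g_i(P^\mcA(a), E^\mcB(a, b)) \big)_{a \in L_{i-1}} \Big).
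\]

\item[(A4)] The vector of input values has the distribution $\mbbP_n := \mu^{\otimes n}$, where $\mu$ is a probability measure on $[-\mfm, \mfm]$ whose support is an interval.
\end{enumerate}

\noindent
We call $\mfm, \rho, \mu$ and the functions $F_i, g_i$ the {\em design}. It does not include $n$, the widths or the weights. Each $x \in [-\mfm, \mfm]^n$ is the input of exactly one state, and $\Out(x)$ denotes the value of $o$ in that state.

\begin{lem}\label{modulus}
For every $\varepsilon > 0$ there is $r > 0$, depending only on $\varepsilon$ and the design, such that $\max_i |x_i - y_i| \leq r$ implies $|\Out(x) - \Out(y)| \leq \varepsilon$.
\end{lem}

\begin{proof}
Let $r_\rho := \varepsilon$. Given $r_i$, the uniform continuity of $F_i$ and $g_i$ provides $r_{i-1} > 0$ such that changing each value in $L_{i-1}$ by at most $r_{i-1}$ changes each value in $L_i$ by at most $r_i$. Take $r := r_1$.
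\end{proof}

\begin{defin}
(a) A set $S \subseteq [n]$ is an {\em $(\varepsilon, \gamma)$-explanation} of the input $x$ if
\[
\mbbP_n\big(\big\{ y : |\Out(x_S, y_{-S}) - \Out(x)| \leq \varepsilon \big\}\big) \geq 1 - \gamma.
\]
(b) A {\em rule} has the form ``if $x_i \in I_i$ for all $i \in S$, then answer $v$'', where $S \subseteq [n]$, the $I_i$ are intervals and $v \in [-\mfm, \mfm]$. Its {\em length} is $|S|$. A {\em decision list} \cite{Riv} is a finite sequence of rules, the last of which has length $0$. Its value at $x$ is the answer of the first rule that applies to $x$.
\end{defin}

\begin{theor}\label{explanations}
Assume (A1)--(A4). For every $\varepsilon > 0$ there is $C$, depending only on $\varepsilon$ and the design, such that the following holds for all $0 < \gamma \leq 1/2$ and $0 < \delta \leq 1/3$. With $\mbbP_n$-probability at least $1 - \delta$, the input has an $(\varepsilon, \gamma)$-explanation of size at most
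\[
\Big( \frac{\log(1/\delta)}{\gamma} \Big)^C.
\]
\end{theor}

\begin{theor}\label{lists}
Assume (A1)--(A4). For every $\varepsilon > 0$ there is $C$, depending only on $\varepsilon$ and the design, such that the following holds for all $0 < \delta \leq 1/100$. Let
\[
\ell := \exp\big( C (\log\log(1/\delta))^7 \big).
\]
There is a decision list $\Phi$ with at most $e^\ell$ rules, each of length at most $\ell$, such that $\mbbP_n(|\Out - \Phi| > \varepsilon) \leq \delta$.
\end{theor}

\noindent
Call $\mcB$ {\em $(k, \varepsilon)$-stable at $\psi$} if, for every $S \subseteq [n]$ with $|S| \leq k$ and every $x$ in the support of $\mbbP_n$,
\[
\mbbP_n\big(\big\{ y : |\Out(x_S, y_{-S}) - \psi| \leq \varepsilon \big\}\big) > 1/2.
\]

\begin{cor}\label{concentration}
Assume (A1)--(A4). For every $\varepsilon > 0$ there are $c, C > 0$, depending only on $\varepsilon$ and the design, such that the following hold for all $k \geq 1$ and all $\psi$.\\
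(a) If $\mcB$ is $(k, \varepsilon)$-stable at $\psi$, then $\mbbP_n(|\Out - \psi| > 2\varepsilon) \leq 3e^{-k^c/2}$.\\
(b) If $\mbbP_n(|\Out - \psi| > \varepsilon) \leq e^{-Ck}$, then $\mcB$ is $(k, 2\varepsilon)$-stable at $\psi$.
\end{cor}

\noindent
Let $[\varphi]$ be $\mfm$ if the statement $\varphi$ is true and $-\mfm$ otherwise. An {\em interval test} is a function $[x_i \in I]$ or $[x_i \notin I]$, where $I$ is an interval. Note that such tests are in general discontinuous.

\begin{cor}\label{three layers}
Under the assumptions of Theorem~\ref{lists} there is a circuit of depth three, with at most $3e^\ell$ maximum and minimum gates applied to interval tests and constants, which is within $\varepsilon$ of $\Out$ with $\mbbP_n$-probability at least $1 - \delta$.
\end{cor}

\begin{cor}\label{dependent}
Assume (A1)--(A4), and let $\varepsilon > 0$, $H \geq 0$ and $0 < \gamma, \delta \leq 1/2$. Let $x$ be drawn from any distribution $\nu$ with $\KL(\nu \| \mbbP_n) \leq H$. Then the conclusions of Theorems~\ref{explanations} and~\ref{lists} each hold with $\nu$-probability at least $1 - \delta$, if $\log(1/\delta)$ is replaced by $(H+3)/\delta$ in their bounds. Explanations are still defined by resampling from $\mbbP_n$, and the decision list is the same for all such $\nu$.
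\end{cor}

\noindent
In the first two examples $\mfm = 1$, $\rho = 3$, $g_3(v, w) = v$, and $\mu$ is uniform on $[0,1]$. The inputs $x_{j,i}$ form $2^s$ blocks of size $s$. Layer~2 has one neuron for each block, with weight $1$ from the inputs of that block and weight $-1$ from all others.

\begin{exam}\label{ex dependence} {\bf (The explanation must depend on the input)}
Let $g_2(v, w) = \max(v, -w)$, $F_2 = \min$ and $F_3 = \max$, so that $\Out(x) = \max_j \min_i x_{j,i}$. Let $s \geq 2$ and fix $S$ with $|S| < 2^s$. We have $\mbbP_n(\Out \geq 3/4) \leq 2^{-s}$. So with probability at least $1/2$, the conditional probability of $\Out \geq 3/4$ given $x_S$ is less than $1/2$. Some block is disjoint from $S$. Independently of $x_S$, all its entries exceed $7/8$ with probability $8^{-s}$. If both events occur, then $S$ is not a $(1/8, 1/2)$-explanation of $x$. Hence, for $\delta = 8^{-s}/4$, a set that explains all inputs outside a set of probability $\delta$ has at least $(4\delta)^{-1/3}$ elements.
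\end{exam}

\begin{exam}\label{ex exponent} {\bf (The exponent cannot be independent of $\varepsilon$)}
Let $g_2(v, w) = \min(v, w)$, $F_2 = \max$ and $F_3 = \min$, so that $\Out(x) = \min_j \max_i x_{j,i}$. Fix $0 < \varepsilon \leq 1/8$ and let $s$ be large. Then
\[
\mbbP_n\big(\Out \geq \tfrac12 + 2\varepsilon\big) = \big(1 - (\tfrac12 + 2\varepsilon)^s\big)^{2^s} > \delta := \exp\big(-3(1 + 4\varepsilon)^s\big).
\]
If at most $2^{s-1}$ inputs are fixed, then half of the blocks are untouched. So the conditional probability of $\Out \geq \frac12 + \varepsilon$ is at most $\exp(-(1 + 2\varepsilon)^s/2) < 1/2$. Thus, on a set of probability greater than $\delta$, every $(\varepsilon, 1/2)$-explanation has size greater than $2^{s-1} \geq \frac12 \big(\frac13 \log(1/\delta)\big)^{1/(6\varepsilon)}$.
\end{exam}

\begin{exam}\label{ex support} {\bf (The necessity of the assumption on the support)}
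Suppose that the support of $\mu$ is not an interval. Then there is a continuous $\chi : [-\mfm, \mfm] \to [0,1]$ which maps the support onto $\{0, 1\}$. Let layer~2 have one neuron for each weight vector in $\{0,1\}^n$ with an odd number of ones. Let $g_2(v, w) = \max(0, 1 - |\chi(v) - w|)$, $F_2 = \min$, $g_3(v, w) = v$ and $F_3 = \max$. Almost surely, $\Out(x)$ is the parity of $\sum_i \chi(x_i)$. After fixing at most $n/2$ inputs, the two parities have probability $1/2 + o(1)$. So for large $n$, almost no input has a $(1/2, 1/3)$-explanation of size at most $n/2$.
\end{exam}

\section{Proofs}

\noindent
We work on the torus $\mbbT^n = (\mathbb{R}/\mathbb{Z})^n$, with the uniform measure $\lambda$ and the maximum metric $d$. Integrals, densities and $L^p$-norms refer to $\lambda$. The letter $c_0$ denotes absolute constants, which may change from line to line.

By (A4), the quantile function $Q_\mu$ of $\mu$ is continuous on $[0,1]$. So $\varphi(z) := Q_\mu(2d(z, 0))$ is a continuous function on $\mbbT$ which maps the uniform measure to $\mu$. Let
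\[
G(z) := \Out(\varphi(z_1), \ldots, \varphi(z_n)).
\]
By Lemma~\ref{modulus}, for every $\varepsilon > 0$ there is $r(\varepsilon) \in (0, 1/2]$, depending only on $\varepsilon$ and the design, such that
\begin{equation}\label{modulus of G}
d(x, y) \leq r(\varepsilon) \ \Longrightarrow \ |G(x) - G(y)| \leq \varepsilon.
\end{equation}

For $A \subseteq \mbbT^n$ and $r > 0$ let $A^r := \{x : d(x, A) < r\}$, and let $A^0 := A$. For $J \subseteq [n]$ let $\lambda(A \mid x_J)$ be the measure of $\{y_{-J} : (x_J, y_{-J}) \in A\}$. Clearly
\begin{equation}\label{shift}
d(x_J, y_J) < r \ \Longrightarrow \ \lambda(A^r \mid x_J) \geq \lambda(A \mid y_J).
\end{equation}

\subsection{Noise on the torus}

For $0 < t \leq 1/8$ let $T_t f(x)$ be the average of $f(x + z)$ over $z \in (-t, t)^n$. Thus $T_t = T_t^{(1)} \cdots T_t^{(n)}$, where $T_t^{(i)}$ acts on the $i^{th}$ coordinate. We have $|\sin(2\pi j t)/(2\pi j t)| \leq 1 - t^2$ for all integers $j \neq 0$. So if $n = 1$ and $\int h = 0$, then
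\begin{equation}\label{gap}
\|T_t h\|_2 \leq (1 - t^2)\|h\|_2, \quad
\|T_t h\|_2 \leq \frac{\|h\|_1}{\sqrt{2t}}, \quad
\|T_t h\|_\infty \leq \frac{\|h\|_2}{\sqrt{2t}}.
\end{equation}
Given $t$ and $0 < \eta \leq 1/2$, define $a$, $p$ and $q$ by
\begin{equation}\label{exponents}
a := \frac{t^3}{4 + 2t^3}, \qquad \frac1p = 1 - \eta, \qquad \frac1q = 1 - \eta(1 + a).
\end{equation}
Then $a \geq t^3/5$, $1 < p \leq 2$, $q \leq 3$ and $q/p \geq 1 + \eta a$. The exponent conjugate to $2 + t^3$ is $2/(1 + 2a)$.

\begin{lem}\label{hyper}
For every $n$, $\|T_t f\|_{2 + t^3} \leq \|f\|_2$ and $\|T_t f\|_q \leq \|f\|_p$.
\end{lem}

\begin{proof}
Let $b := 2 + t^3$, and first let $n = 1$. Write $f = c + h$ with $c$ constant and $\int h = 0$. If $c \neq 0$, the function $s \mapsto \|c + sT_t h\|_b^2$ has derivative $0$ at $s = 0$, and by H\"older's inequality its second derivative is at most $2(b-1)\|T_t h\|_b^2$. Hence $\|T_t f\|_b^2 \leq c^2 + (b-1)\|T_t h\|_b^2$, which is also true if $c = 0$. By~\eqref{gap},
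\[
(b-1)^{b/2} \|T_t h\|_b^b \leq (1 + t^3)^{3/2} (1 - t^2)^2 (2t)^{-t^3/2} \|h\|_2^b \leq \|h\|_2^b,
\]
since the logarithm of the constant is at most $\frac32 t^3 - 2t^2 + \frac14 t^2 < 0$. So $\|T_t f\|_b \leq \|f\|_2$. This extends to all $n$, one coordinate at a time, by Minkowski's integral inequality. Riesz--Thorin interpolation with $\|T_t f\|_1 \leq \|f\|_1$ gives $\|T_t f\|_{q'} \leq \|f\|_p$ for $1/q' = 1 - \eta(1 + 2a)$, and $q \leq q'$.
\end{proof}

Let $E_i f$ be the average of $f$ over the $i^{th}$ coordinate. For $f \geq 0$ define
\[
V_i f := E_i |f - E_i f| \quad \text{ and } \quad b_i(f) := V_i f / E_i f \in [0, 2],
\]
where $0/0 := 0$. If $f$ is a probability density, then $b_i(f)$ is the $L^1$-distance between the uniform density and the conditional density of coordinate $i$ given all the others. If $S$ is a product of operators of the form $T_t^{(j)}$, then $S$ commutes with $E_i$ and
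\begin{equation}\label{V and noise}
V_i S f \leq S V_i f.
\end{equation}
Suppose that $f = T_t f_0$ with $f_0 \geq 0$. Then $w := f/E_i f \leq 1/t$. For $1 \leq b \leq 3$ we get $|w^b - 1| \leq 3t^{-2}|w - 1|$, and $E_i w^b \geq 1$ wherever $E_i f > 0$. It follows that
\begin{equation}\label{powers}
b_i(f^b) \leq 6t^{-2} b_i(f) \quad \text{ and } \quad E_i(f^b) \leq t^{-2} (E_i f)^b.
\end{equation}

\begin{lem}\label{smoothing}
Let $1 < p \leq 2$ and $\Psi_i(f) := \int b_i(f)^2 (E_i f)^p$. If $f \geq 0$ and $0 < t \leq 1/8$, then
\[
\sum_{i=1}^n \Psi_i(T_t f) \leq \frac{64}{(p-1)t^6} \|f\|_p^p.
\]
\end{lem}

\begin{proof}
Write $T = T_t$. Let $w \in L^p(\mbbT)$ be a probability density. Let $\xi$ be uniform on $\mbbT$, let $\xi' - \xi$ be independent of $\xi$ and uniform on $(-t, t)$, and put $X := w(\xi)$ and $Y := Tw(\xi')$. Then $\mbbE(X \mid \xi') = Y$ and $\mbbE(Y \mid \xi) = T^2 w(\xi)$. By Taylor's formula,
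\[
X^p - Y^p - pY^{p-1}(X - Y) \geq \tfrac{p-1}{2} (X - Y)^2 (X + Y)^{p-2}.
\]
Take expectations, and use the Cauchy--Schwarz inequality and $\mbbE(X + Y)^{2-p} \leq 2$. This gives
\[
\|w\|_p^p - \|Tw\|_p^p \geq \tfrac{p-1}{4} \big(\mbbE|X - Y|\big)^2 \geq \tfrac{p-1}{4} \|w - T^2 w\|_1^2.
\]
Let $m := \lceil t^{-3} \rceil$. By~\eqref{gap}, $\|T^{2m}(w - 1)\|_1 \leq \frac12 \|w - 1\|_1$. Hence $\|w - 1\|_1 \leq 2\|w - T^{2m} w\|_1 \leq 4t^{-3} \|w - T^2 w\|_1$. Applying these bounds on each line in direction $i$, we get, for all $h \geq 0$,
\begin{equation}\label{one step}
\Psi_i(h) \leq \frac{64}{(p-1)t^6} \big( \|h\|_p^p - \|T^{(i)} h\|_p^p \big).
\end{equation}
The function $(x, y) \mapsto x^2 y^{p-2}$ is convex, and increasing in $x$, on the cone $0 \leq x \leq 2y$. So~\eqref{V and noise} and Jensen's inequality give $\Psi_i(T^{(j)} h) \leq \Psi_i(h)$ for all $j$. Thus $\Psi_i(Tf) \leq \Psi_i(h_i)$, where $h_i := T^{(1)} \cdots T^{(i-1)} f$. Apply~\eqref{one step} to $h_i$ and sum over $i$. The sum telescopes.
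\end{proof}

We will use the following construction \cite{Ros}. Let $Y$ be a random point of $\mbbT^n$ with a density, let $J \subseteq [n]$, and order the coordinates so that those in $J$ come first. Let $\sigma_i$ be the conditional density of $Y_i$ given $Y_{<i}$, and identify $\mbbT$ with $[0, 1)$. Put $Z_J := Y_J$, and $Z_i := \int_0^{Y_i} \sigma_i$ for $i \notin J$. Each such $Z_i$ is uniform given $Y_{<i}$. Hence
\begin{equation}\label{transport}
Z_{-J} \text{ is uniform and independent of } Y_J, \ \text{ and } \ d(Y, Z) \leq \max_{i \notin J} \|\sigma_i - 1\|_1.
\end{equation}
If $Y$ has density $\pi$, then by convexity
\begin{equation}\label{sequential}
\|\sigma_i - 1\|_1 \leq \mbbE\big( b_i(\pi)(Y) \mid Y_{<i} \big).
\end{equation}

\begin{lem}\label{coupling}
Let $u = T_t u_0$ be nonzero, with $u_0 \geq 0$, and let $2 \leq q \leq 3$. Let $Y$ have density $u^q / \|u\|_q^q$ and let $Z$ be as above. Then
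\[
\mbbP\big(d(Y, Z) \geq t\big) \leq 216\, t^{-11} \sum_{i \notin J} \|V_i u\|_q^q / \|u\|_q^q.
\]
\end{lem}

\begin{proof}
By~\eqref{transport}, \eqref{sequential} and Jensen's inequality,
\[
\mbbE\, d(Y, Z)^q \leq \sum_{i \notin J} \int b_i(u^q)^q \, u^q / \|u\|_q^q.
\]
By~\eqref{powers}, $\int b_i(u^q)^q u^q \leq (6t^{-2})^3 t^{-2} \|V_i u\|_q^q$. Now use Markov's inequality.
\end{proof}

\subsection{An almost extremal function}

For $D \geq 1$ let $N := \lceil D \rceil + 1$ and $U_{t,D} := T_t (T_{t/N})^N$. This operator is convolution with an even product density, and it moves points by less than $2t$.

The point of the next lemma is~(c). A direct use of Lemma~\ref{hyper} would give $1$ in place of $4M$, and $M$ may be exponentially small in $D$.

\begin{lem}\label{extremal}
Let $0 < t \leq 1/8$, $D \geq 1$ and $1/600 \leq \eta \leq 1/2$, and let $p, q$ be as in~\eqref{exponents}. Let $A, B \subseteq \mbbT^n$ be such that $\lambda(A) \geq e^{-D}$ and $U_{t,D} \one_B \geq 1/2$ on $A$. Then there are a bounded $f \geq 0$ with $\|f\|_p = 1$ and an operator $S$ of the form $T_t (T_{t/N})^l$, $l \geq 0$, such that the following hold for $u := Sf$ and $M := \|\one_B u\|_q$.
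\begin{enumerate}
\item[(a)] $u$ vanishes outside $A^{2t}$, and $M \geq e^{-\eta D}/4$.
\item[(b)] The numbers $\alpha_i := \int \big( b_i(f)^2 + b_i(f^p)^2 \big) f^p$ satisfy $\sum_i \alpha_i \leq W := c_0 (D/t)^{12}$.
\item[(c)] $\|\one_B S(hf)\|_q \leq 4M \|hf\|_p$ for every bounded $h \geq 0$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $s := t/N$ and $S_j := T_t T_s^j$. For $0 \leq j \leq N$ call $f \geq 0$ {\em $j$-admissible} if $\|f\|_p \leq 1$ and $f$ vanishes outside $A^{(N-j)s}$. Let $M_j$ be the supremum of $\|\one_B S_j f\|_q$ over all $j$-admissible $f$. By Lemma~\ref{hyper}, $M_0 \leq 1$. If $f$ is $j$-admissible and $j \geq 1$, then $T_s f$ is $(j-1)$-admissible, so $M_j \leq M_{j-1}$. Moreover,
\[
M_N \geq \lambda(A)^{-1/p} \int_B U_{t,D} \one_A \geq \lambda(A)^\eta / 2 \geq e^{-\eta D}/2 \geq 2^{-N}.
\]
So there is $j \geq 1$ with $M_{j-1} \leq 2M_j$.

Choose a $j$-admissible $f_0$ with $\|\one_B S_j f_0\|_q \geq M_j/2$. Then $M_j/2 \leq M_{j-1} \|T_s f_0\|_p$, so $1/4 \leq \|T_s f_0\|_p \leq 1$. Let $f := T_s f_0 / \|T_s f_0\|_p$ and $S := S_{j-1}$. Then $M \geq M_j/2 \geq M_{j-1}/4$, and~(a) follows. As $hf$ is a multiple of a $(j-1)$-admissible function, (c) follows too. Finally, \eqref{powers} and Lemma~\ref{smoothing}, both with $s$ in place of $t$, give
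\[
\sum_i \alpha_i \leq 37 s^{-6} \sum_i \Psi_i(f) \leq \frac{37 \cdot 64 \cdot 4^p}{(p-1) s^{12}}.
\]
Since $p - 1 \geq \eta$ and $N \leq 3D$, this proves~(b).
\end{proof}

\subsection{Proof of Theorem~\ref{explanations} and Corollary~\ref{concentration}}

\begin{prop}\label{boost}
Let $0 < r, \gamma \leq 1/2$ and $D \geq 1$, and let $A \subseteq \mbbT^n$ have $\lambda(A) \geq e^{-D}$. Then there are $x \in A$ and $J \subseteq [n]$ such that
\[
|J| \leq \Big( \frac{D}{r\gamma} \Big)^{c_0/r^3} \quad \text{ and } \quad \lambda(A^r \mid x_J) \geq 1 - \gamma.
\]
\end{prop}

\begin{proof}
Apply Lemma~\ref{extremal} with $t := r/6$, $\eta := 1/2$ and $B := \mbbT^n$. Then $p = 2$, $q/2 \geq 1 + a$ and $M = \|u\|_q$. By~\eqref{V and noise}, $V_i u \leq S V_i f = E_i S(b_i(f) f)$. So~(c) gives
\[
\|V_i u\|_q \leq 4 \|u\|_q \sqrt{\alpha_i}.
\]
For $k \geq W$ let $J := \{i : \alpha_i > W/k\}$. Then $|J| \leq k$. Lemma~\ref{coupling} gives
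\[
\mbbP\big(d(Y, Z) \geq t\big) \leq c_0 t^{-11} \sum_{i \notin J} \alpha_i^{q/2} \leq c_0 t^{-11} W (W/k)^a.
\]
This is at most $\gamma$ for $k := W (c_0 t^{-11} W / \gamma)^{1/a}$, and this $k$ satisfies the claimed bound.

By~(a), $Y \in A^{2t}$ almost surely, so $\mbbP(Z \in A^{3t}) \geq 1 - \gamma$. By~\eqref{transport} there is $y_J$ with $\lambda(A^{3t} \mid y_J) \geq 1 - \gamma$. In particular some $x \in A$ has $d(x_J, y_J) < 3t$. By~\eqref{shift}, $\lambda(A^{6t} \mid x_J) \geq 1 - \gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{explanations}]
Cover $[-\mfm, \mfm]$ by $m := \lceil 4\mfm/\varepsilon \rceil$ intervals of length $\varepsilon/2$. Let $D := \log(m/\delta)$ and $r := r(\varepsilon/2)$, and let $k$ be the bound on $|J|$ in Proposition~\ref{boost}. As $\log(1/\delta)/\gamma \geq 2$, we have $k \leq (\log(1/\delta)/\gamma)^C$ for a suitable $C$.

Suppose that the set of $z \in \mbbT^n$ such that $(\varphi(z_i))_{i \in [n]}$ has no $(\varepsilon, \gamma)$-explanation of size at most $k$ has measure greater than $\delta$. Then it has a subset $A$ with $\lambda(A) \geq e^{-D}$ on which $G$ varies by at most $\varepsilon/2$. Take $x \in A$ and $J$ from Proposition~\ref{boost}. By~\eqref{modulus of G}, $|G(y) - G(x)| \leq \varepsilon$ for all $y \in A^r$. So $J$ is an $(\varepsilon, \gamma)$-explanation of $(\varphi(x_i))_{i \in [n]}$, which contradicts that $x \in A$.
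\end{proof}

\begin{proof}[Proof of Corollary~\ref{concentration}]
(a) Let $c := 1/C$, with $C$ from Theorem~\ref{explanations}, and let $\delta := e^{-k^c/2}$. We may assume that $\delta \leq 1/3$. With probability at least $1 - \delta$, the input $x$ has an $(\varepsilon, 1/2)$-explanation $S$ of size at most $k$. By stability there is then $y$ such that $\Out(x_S, y_{-S})$ is within $\varepsilon$ of both $\Out(x)$ and $\psi$.

(b) Take $r$ from Lemma~\ref{modulus}. By compactness there is $p_0 > 0$ with $\mu([v - r, v + r]) \geq p_0$ for all $v$ in the support of $\mu$. If $|y_i - x_i| \leq r$ for all $i \in S$ and $|\Out(x_S, y_{-S}) - \psi| > 2\varepsilon$, then $|\Out(y) - \psi| > \varepsilon$. The first two events are independent. So the second has probability at most $p_0^{-k} e^{-Ck}$, which is less than $1/2$ if $C$ is large.
\end{proof}

\subsection{Covering a rare set}

Theorem~\ref{lists} does not follow from Theorem~\ref{explanations} alone, because one input can match many explanations that predict different outputs. To control such conflicts we show that a set with a rare neighbourhood can almost be covered by short rules whose probabilities have a small {\em sum}.

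A {\em $J$-cylinder} is a subset of $\mbbT^n$ for which membership depends only on $x_J$. It has {\em width} at most $k$ if this holds for some $J$ with $|J| \leq k$. Neighbourhoods of $J$-cylinders are $J$-cylinders.

\begin{lem}\label{dense cylinder}
Let $0 < t \leq 1/8$, $0 < \beta \leq 1$ and $D \geq 1200$. Suppose that $\lambda(U_{t,D} \one_B \geq 1/2) \geq e^{-D}$. Then there are $J \subseteq [n]$ with $|J| \leq (D/(\beta t))^{c_0/t^3}$ and a $J$-cylinder $\Gamma$ such that
\[
\lambda(\Gamma) \geq e^{-5D/a} \quad \text{ and } \quad \lambda(B^\beta \mid y_J) \geq e^{-D/16} \ \text{ for all } y \in \Gamma.
\]
\end{lem}

\begin{proof}
Apply Lemma~\ref{extremal} with $\eta := 1/600$ and $A := \{U_{t,D} \one_B \geq 1/2\}$. Note that $\eta D \geq 2$ and $q \leq 2$. Let $\kappa$ be the kernel of $S$, and define the probability densities $\nu := f^p$ and $\pi := \one_B u^q / M^q$. Let $(X, Y)$ have the density
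\[
P(x, y) := \frac{f(x) \kappa(y - x) \one_B(y) u(y)^{q-1}}{M^q}
= \frac{\nu(x)^{1 - \eta} \kappa(y - x) \pi(y)^{\eta(1 + a)}}{M}.
\]
Then $Y$ has density $\pi$. Below, $\mbbP$ and $\mbbE$ refer to $(X, Y)$. We compare $P$ with the density $P_0(x, y) := \nu(x) \kappa(y - x)$, under which the noise is independent.

\medskip
\noindent
{\em Step 1: entropy bounds.} Let $H := \mbbE \log \nu(X)$, $H' := \KL(\pi \| \lambda)$ and $\Theta := \KL(P \| P_0)$. These are finite because $\nu$ and $\pi$ are bounded. By the formula for $P$,
\[
\Theta = -\eta H + \eta(1 + a) H' + \log(1/M).
\]
By Lemma~\ref{hyper} and H\"older's inequality, the function $P_1(x, y) := \nu(x)^{1/2} \kappa(y - x) \pi(y)^{(1 + 2a)/2}$ has integral at most $1$. So $\mbbE \log(P_1/P) \leq 0$ by Jensen's inequality, which means that $(1 + 2a) H' \leq H + 2\Theta$. Eliminating $H$ and using~(a), we get $(1 - 2\eta)\Theta + \eta a H' \leq \log(1/M) \leq 2\eta D$. Hence
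\begin{equation}\label{entropy bounds}
\Theta \leq 4\eta D \quad \text{ and } \quad H' \leq 2D/a.
\end{equation}

\noindent
{\em Step 2: a comparison measure.} For $k \geq W$, to be chosen, let $J := \{i : \alpha_i > W/k\}$, so that $|J| \leq k$. Order the coordinates so that $J$ comes first. Let $\nu_i$ be the conditional density under $\nu$ of coordinate $i$ given the earlier coordinates, evaluated at $X_{<i}$. Let $\tau_i$ be its convolution with the one-dimensional factor of $\kappa$. Under $P_0$, $\tau_i$ is the conditional density of $Y_i$ given $(X_{<i}, Y_{<i})$. Put
\[
\sigma_i := \mbbE(\tau_i \mid Y_{<i}),
\]
and $\sigma_i := 1$ where the density of $Y_{<i}$ vanishes. Let $\pi'$ be the distribution on $\mbbT^n$ which has the same $J$-marginal as $\pi$ and has the conditional densities $\sigma_i$ for $i \notin J$. By the chain rule and convexity,
\begin{align}
\KL(\pi \| \pi') &= \sum_{i \notin J} \mbbE\, \KL\big( \mathrm{law}(Y_i \mid Y_{<i}) \,\|\, \sigma_i \big) \nonumber \\
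&\leq \sum_{i \notin J} \mbbE\, \KL\big( \mathrm{law}(Y_i \mid X_{<i}, Y_{<i}) \,\|\, \tau_i \big) \leq \Theta. \label{comparison}
\end{align}
The last inequality follows from the chain rule for the pairs $(X_i, Y_i)$, by forgetting $X_i$ in each term.

\medskip
\noindent
{\em Step 3: the $\sigma_i$ are usually close to uniform.} Let $A_i$ be the set of $x$ for which $\|\nu_i - 1\|_1 > \beta/2$. By~\eqref{sequential} for $\nu$ and Markov's inequality, $\nu(A_i) \leq 4\alpha_i/\beta^2$. Also
\[
\|\sigma_i - 1\|_1 \leq \beta/2 + 2\mbbP(X \in A_i \mid Y_{<i}).
\]
We have $\mbbP(X \in A_i \mid Y) = S(\one_{A_i} f)(Y)/u(Y)$. By~(c), the $q^{th}$ moment of this random variable is at most $4^q \nu(A_i)^{q/p}$. By Jensen's inequality the same holds for $\mbbP(X \in A_i \mid Y_{<i})$. Hence
\[
\sum_{i \notin J} \mbbP\big(\|\sigma_i - 1\|_1 \geq \beta\big)
\leq \sum_{i \notin J} \Big(\frac{16}{\beta}\Big)^q \Big(\frac{4\alpha_i}{\beta^2}\Big)^{q/p}
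\leq c_0 \beta^{-6} W (W/k)^{\eta a}.
\]
Choose $k \leq (D/(\beta t))^{c_0/t^3}$ so that this is at most $1/10$. Then the set
\[
B_* := \big\{ y \in B : \|\sigma_i - 1\|_1 < \beta \text{ for all } i \notin J \big\}
\]
has $\pi(B_*) \geq 9/10$. Applying~\eqref{transport} to $\pi'$, conditionally on $y_J$, we get
\begin{equation}\label{density from comparison}
\lambda(B^\beta \mid y_J) \geq \pi'(B_* \mid y_J).
\end{equation}

\noindent
{\em Step 4: the cylinder.} Let $\Gamma$ be the set of $y$ such that the $J$-marginal of $\pi$ has positive density at $y_J$,
\[
\pi(B_* \mid y_J) \geq 1/2 \quad \text{ and } \quad \KL\big( \pi(\cdot \mid y_J) \,\|\, \pi'(\cdot \mid y_J) \big) \leq 16\eta D.
\]
By~\eqref{entropy bounds}, \eqref{comparison} and Markov's inequality, $\pi(\Gamma) \geq 1 - \frac15 - \frac14 > \frac12$. So~\eqref{entropy and events} gives $\lambda(\Gamma) \geq e^{-2H' - 2} \geq e^{-5D/a}$. For $y \in \Gamma$ it also gives $\pi'(B_* \mid y_J) \geq e^{-32\eta D - 2} \geq e^{-D/16}$. Together with~\eqref{density from comparison} this proves the lemma.
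\end{proof}

The next lemma says that, after removing cylinders of small total measure, noise squares the bound on the measure of a neighbourhood.

\begin{lem}\label{vitali}
Let $0 < t \leq 1/8$, $0 < r \leq 1$ and $D \geq 1200$. Put $m := \lceil 80/a \rceil$ and $\beta := 3^{-m-1} r$. Suppose that $\lambda(B^r) \leq e^{-D}$. Then there are finitely many cylinders, of width at most $(D/(\beta t))^{c_0/t^3}$, whose measures have sum at most $m e^{-3D/4}$, such that the part $B'$ of $B$ outside them satisfies
\[
\lambda\big( \{ U_{t,2D} \one_{B'} \geq 1/2 \}^\beta \big) \leq e^{-2D}.
\]
\end{lem}

\begin{proof}
Let $U := U_{t,2D}$ and $B_0 := B$. Suppose that $B_l$ has been defined. If $\lambda(U \one_{B_l^\beta} \geq 1/2) < e^{-2D}$, stop and let $B' := B_l$. Since $U$ commutes with translations, $\{U \one_{B'} \geq 1/2\}^\beta \subseteq \{U \one_{B_l^\beta} \geq 1/2\}$, so $B'$ is as required.

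Otherwise apply Lemma~\ref{dense cylinder} to $B_l^\beta$ and $2D$. We get a $J$-cylinder $\Gamma_l$ with $\lambda(\Gamma_l) \geq e^{-10D/a}$ and $\lambda(B_l^{2\beta} \mid y_J) \geq e^{-D/8}$ for $y \in \Gamma_l$. Among the $m$ numbers $2 \cdot 3^i \beta$, $0 \leq i < m$, there is one, say $s_l$, such that
\[
\lambda(\Gamma_l^{3s_l}) \leq e^{D/8} \lambda(\Gamma_l^{s_l}),
\]
for otherwise some neighbourhood of $\Gamma_l$ would have measure greater than $e^{mD/8 - 10D/a} \geq 1$. Select the cylinder $\Gamma_l^{3s_l}$, and put
\[
B_{l+1} := B_l \setminus \Gamma_l^{3s_l} \quad \text{ and } \quad \Omega_l := \Gamma_l^{s_l} \cap B_l^{2s_l} \subseteq B^r.
\]
Since $2\beta \leq s_l$, \eqref{shift} gives
\begin{equation}\label{packing}
\lambda(\Omega_l) \geq e^{-D/8} \lambda(\Gamma_l^{s_l}) \geq e^{-D/4} \lambda(\Gamma_l^{3s_l}).
\end{equation}
If $l < l'$ and $s_l = s_{l'}$, then $\Omega_l$ and $\Omega_{l'}$ are disjoint, because a common point would show that $B_{l'}$ meets $\Gamma_l^{3s_l}$. Therefore $\sum_l \lambda(\Omega_l) \leq m \lambda(B^r) \leq m e^{-D}$. The numbers $\lambda(\Omega_l)$ have a common positive lower bound, so the process stops. By~\eqref{packing}, the measures of the selected cylinders have sum at most $m e^{-3D/4}$.
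\end{proof}

Fix a positive integer $K$ and divide $\mbbT$ into the arcs $[\frac{j}{2K}, \frac{j+1}{2K})$. A {\em $J$-box} is a set defined by prescribing one such arc for each coordinate in $J$. A {\em cell} is an $[n]$-box.

\begin{prop}\label{cover}
For every $0 < r \leq 1/2$ there is $C_1$ such that the following holds for all positive integers $n$, $K$ and $\Lambda$. Let $A \subseteq \mbbT^n$ be a union of cells with $\lambda(A^r) \leq e^{-C_1 \Lambda}$. Then there are boxes of width at most $\exp(C_1 \Lambda^7)$, whose measures have sum at most $1/4$, which cover $A$ except for a set of measure at most $e^{-2^\Lambda}$.
\end{prop}

\begin{proof}
Let $t := r/(4\Lambda)$, and let $m$ be as in Lemma~\ref{vitali}. With implicit constants depending on $r$, we have $m = O(\Lambda^3)$. Choose $D_0 = O(\Lambda)$ such that
\begin{equation}\label{choice of D}
D_0 \geq 1200 \quad \text{ and } \quad 4^{\Lambda + 1} D_0 m e^{-3D_0/4} \leq 1/16.
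\end{equation}
We take $C_1$ so large that $C_1 \Lambda \geq D_0$. Let $D_j := 2^j D_0$, $r_j := 3^{-(m+1)j} r/2$ and $U_j := U_{t, 2D_j}$.

For $0 \leq j \leq \Lambda$ we construct a set $B_j$ and a function $h_j \geq 0$ such that
\begin{equation}\label{invariant}
\lambda(B_j^{r_j}) \leq e^{-D_j}, \quad \text{ and } \quad \one_{B_j} + h_j \geq 1 \ \text{ on } \ A^{r/2 - 2tj}.
\end{equation}
Start with $B_0 := A^{r/2}$ and $h_0 := 0$. Given $B_j$ and $h_j$, apply Lemma~\ref{vitali} to $B_j$, $r_j$ and $D_j$. Let $\chi_j$ be the sum of the indicators of the resulting cylinders and let $B_j'$ be the rest of $B_j$. Put
\[
B_{j+1} := \{U_j \one_{B_j'} \geq 1/2\} \quad \text{ and } \quad h_{j+1} := 2U_j(h_j + \chi_j).
\]
The first part of~\eqref{invariant} for $j+1$ is given by the lemma. Since $U_j$ moves points by less than $2t$, we have $U_j \one_{B_j'} + U_j(h_j + \chi_j) \geq 1$ on $A^{r/2 - 2t(j+1)}$. One of the two terms is at least $1/2$, which gives the second part.

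It follows that $\one_{B_\Lambda} + h_\Lambda \geq 1$ on $A$ and $\int h_\Lambda \leq 2^{\Lambda + 1} m e^{-3D_0/4}$. Applying $U_j$ does not enlarge the set of coordinates on which a function depends. So $h_\Lambda$ is a finite sum of nonnegative functions, each depending on at most
\[
k := \big( D_\Lambda / (r_\Lambda t) \big)^{c_0/t^3} = \exp(O(\Lambda^7))
\]
coordinates. Here we used that $\log(1/r_\Lambda) = O(\Lambda^4)$.

Let $\bar h$ be the function obtained by averaging $2h_\Lambda$ over each cell. Then $\bar h = \sum_Q w_Q \one_Q$, where $Q$ ranges over the boxes of width at most $k$ and $w_Q \geq 0$. We have $\bar h \geq 1$ on every cell of $A$ in which $B_\Lambda$ has density at most $1/2$. The other cells of $A$ have total measure at most $2e^{-D_\Lambda}$.

Select each $Q$ independently with probability $1 - e^{-D_\Lambda w_Q}$. By~\eqref{choice of D}, the expected sum of the measures of the selected boxes is at most $2D_\Lambda \int h_\Lambda \leq 1/16$. A point $x$ is uncovered with probability $e^{-D_\Lambda \bar h(x)}$, so the expected measure of the uncovered part of $A$ is at most $3e^{-D_\Lambda}$. By Markov's inequality there is a selection for which these two quantities are at most $1/4$ and $12e^{-D_\Lambda} \leq e^{-2^\Lambda}$, respectively.
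\end{proof}

\subsection{Proof of Theorem~\ref{lists} and the remaining corollaries}

We first prove the junta theorem that we need (compare \cite{Aus16, DFR}).

\begin{lem}\label{junta}
Let $0 < r, \gamma \leq 1/2$ and let $A, B \subseteq \mbbT^n$ with $B \cap A^r = \emptyset$. There is $J_0 \subseteq [n]$ with $|J_0| \leq (r\gamma)^{-c_0/r^3}$ such that $\int \lambda(A \mid x_J) \lambda(B \mid x_J) \, d\lambda(x) \leq \gamma$ for all $J \supseteq J_0$.
\end{lem}

\begin{proof}
We may assume that $A \neq \emptyset$. Let $t := r/5$, $q := 2 + t^3$, $f := T_t \one_{A^{2t}}$ and $u := T_t f$. Then $u = 1$ on $A$, and $u = 0$ outside $A^{4t}$. By~\eqref{V and noise} and Lemma~\ref{hyper}, $\|V_i u\|_q \leq \|V_i f\|_2$. By Lemma~\ref{smoothing} with $p = 2$, $\sum_i \|V_i f\|_2^2 \leq 64t^{-6}$.

Let $Y$ and $Z$ be as in Lemma~\ref{coupling}. The density of $Z$ at $x$ is at least $\lambda(A \mid x_J)/\|u\|_q^q$, and $Z \in B$ implies $d(Y, Z) \geq t$. So if $J$ contains $J_0 := \{i : \|V_i f\|_2 > \zeta\}$, then
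\[
\int \lambda(A \mid x_J) \lambda(B \mid x_J) \, d\lambda(x) \leq 216\, t^{-11} \sum_{i \notin J} \|V_i f\|_2^q \leq c_0 t^{-17} \zeta^{t^3}.
\]
Choose $\zeta$ so that the right hand side equals $\gamma$, and note that $|J_0| \leq 64 t^{-6} \zeta^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lists}]
Implicit constants depend on $\varepsilon$ and the design. Let $r := r(\varepsilon/10)$, $K := \lceil 1/r \rceil$ and $\theta := 3\varepsilon/10$. Let $\bar G(x)$ be the value of $G$ at the centre of the cell of $x$. Then $|\bar G - G| \leq \varepsilon/10$, and
\begin{equation}\label{modulus of rounded G}
d(x, y) \leq r \ \Longrightarrow \ |\bar G(x) - \bar G(y)| \leq \theta.
\end{equation}
Let $\Lambda := \lceil \log_2 \log(4/\delta) \rceil$ and $\gamma := e^{-C_1 \Lambda}$, with $C_1$ from Proposition~\ref{cover}.

\medskip
\noindent
{\em One refinement.} Apply Lemma~\ref{junta} to the pairs $\{\bar G \leq l\theta\}$, $\{\bar G > (l+1)\theta\}$, for the integers $l$ with $|l| \leq \mfm/\theta + 1$, with a small constant multiple of $\gamma$ as error bound. Let $J$ be the union of the resulting sets, so $|J| \leq \exp(O(\Lambda))$. Let $X$ and $X'$ be uniform points that agree on $J$ and are otherwise independent. If their values under $\bar G$ differ by more than $2\theta$, then they lie in opposite members of one of these pairs. So we can arrange that
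\[
\mbbP\big( |\bar G(X) - \bar G(X')| > 2\theta \big) \leq \gamma/4.
\]
Call a $J$-box $Q$ {\em good} if there is $v_Q \in [-\mfm, \mfm]$ such that $\{|\bar G - v_Q| > 2\theta\}$ has relative measure at most $\gamma$ in $Q$. On a $J$-box, $\bar G$ is a function of $x_{-J}$ alone. So if $Q$ is not good, the displayed event has conditional probability greater than $\gamma$ given $X \in Q$. Hence the $J$-boxes that are not good have total measure at most $1/4$.

Let $Q$ be good and let $A := \{x \in Q : |\bar G(x) - v_Q| > 3\theta\}$, regarded as a union of cells in the torus of the coordinates outside $J$. By~\eqref{modulus of rounded G}, $\lambda(A^r) \leq \gamma$. So Proposition~\ref{cover} gives boxes inside $Q$ whose measures have sum at most $\lambda(Q)/4$. Call the points of $A$ that they do not cover {\em lost}. These have measure at most $e^{-2^\Lambda} \lambda(Q)$.

The {\em rules} of $\mbbT^n$ are ``if $x \in Q$, then answer $v_Q$'' for the good $Q$. Its {\em children} are the $J$-boxes that are not good, together with all the covering boxes. The measures of the children have sum at most $1/2$.

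\medskip
\noindent
{\em The list.} On any box, $\bar G$ is a function of the free coordinates which satisfies~\eqref{modulus of rounded G}. So we can repeat the refinement in each child, in each of its children, and so on. The whole torus is generation $0$. The measures of the boxes of generation $j$ have sum at most $2^{-j}$. Let $h := \lceil \log_2(2/\delta) \rceil$. List the rules of generations $h-1, h-2, \ldots, 0$ in this order, and end with the rule that always answers $0$.

The points that belong to a box of generation $h$, or are lost in an earlier generation, have measure at most $2^{-h} + 2e^{-2^\Lambda} \leq \delta$. Let $x$ be any other point, and let $j$ be the last generation with a box that contains $x$. No rule of a later generation applies to $x$. Let $R$ be any box of generation $j$ that contains $x$. As $x$ is in no child of $R$, it lies in a good box $Q$ of $R$ and in none of the covering boxes of $Q$. As $x$ is not lost, $|\bar G(x) - v_Q| \leq 3\theta$. So some rule of generation $j$ applies to $x$, and every such rule gives an answer within $3\theta + \varepsilon/10 = \varepsilon$ of $G(x)$.

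Each generation prescribes $\exp(O(\Lambda^7))$ new coordinates, and $h = \exp(O(\Lambda))$. So every rule has length at most some $\ell_0 = \exp(O(\Lambda^7))$. The boxes of the rules have measure at least $(2K)^{-\ell_0}$. Leaving out the last rule, these measures have sum at most $2$. Hence there are at most $2(2K)^{\ell_0} + 1$ rules. Since $\Lambda = O(\log\log(1/\delta))$, both bounds of the theorem hold for a suitable $C$.

\medskip
\noindent
{\em Return to the input values.} Replace all arcs by their interiors, which changes the value of the list only on a null set. Let $x$ have distribution $\mbbP_n$. Let $s_i$ be uniform signs and let $\omega_i$ be uniform on $[0,1]$, all independent of each other and of $x$. Put
\[
z_i := \tfrac12 s_i \big( \mu([-\mfm, x_i)) + \omega_i \mu(\{x_i\}) \big).
\]
Then $z$ is uniform on $\mbbT^n$ and $\varphi(z_i) = x_i$ almost surely. By Fubini's theorem we can fix all $s_i$ and $\omega_i$ so that the list, evaluated at $z$, is within $\varepsilon$ of $\Out(x)$ with $\mbbP_n$-probability at least $1 - \delta$. Now $z_i$ is a monotone function of $x_i$ with values in a half circle. So each condition on $z_i$ in a rule says that $x_i$ belongs to an interval, and we have obtained $\Phi$.
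\end{proof}

\begin{proof}[Proof of Corollary~\ref{three layers}]
Let the $j^{th}$ rule of $\Phi$ be ``if $x_i \in I_{j,i}$ for all $i \in S_j$, then answer $v_j$''. With $\min \emptyset := \mfm$ and $\max \emptyset := -\mfm$,
\[
\Phi(x) = \max_j \ \min\Big( v_j, \ \min_{i \in S_j} [x_i \in I_{j,i}], \ \min_{l < j} \max_{i \in S_l} [x_i \notin I_{l,i}] \Big).
\]
This needs one maximum gate and one minimum gate for each rule, and one maximum gate at the top.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{dependent}]
Apply the two theorems with $e^{-(H+3)/\delta} < 1/100$ in place of $\delta$. By~\eqref{entropy and events}, each of the two exceptional sets has $\nu$-probability at most $\delta (H + \log 2)/(H + 3) \leq \delta$.
\end{proof}

\begin{rem} {\bf (Other architectures, and increasing families)}
The proofs use the network only through the boundedness of the output and Lemma~\ref{modulus}. So both theorems hold for every class of functions into $[-\mfm, \mfm]$ with a common modulus of continuity in the maximum norm. In particular, if every neuron computes a function of earlier neurons that is $1$-Lipschitz in this norm, then the constants do not depend on the depth either. This covers networks of any depth, with output in $[-\mfm, \mfm]$, built from pooling units and from ReLU units whose incoming weights have $\ell^1$-norm at most $1$.

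Proposition~\ref{boost} also has a combinatorial form. Let $0 < p < p' < 1$, and let $R_p$ be the random subset of $[n]$ that contains each element independently with probability $p$. Let $\mathcal{F}$ be an increasing family of subsets of $[n]$ with $\mbbP(R_p \in \mathcal{F}) \geq \delta$, where $0 < \delta \leq 1/3$. Then for $0 < \gamma \leq 1/2$ there is $J \subseteq [n]$ such that
\[
|J| \leq \big( \log(1/\delta)/\gamma \big)^C \quad \text{ and } \quad \mbbP(J \cup R_{p'} \in \mathcal{F}) \geq 1 - \gamma,
\]
where $C$ depends only on $p' - p$. To see this, apply the proposition with $r := (p' - p)/2$ to the set of $z \in \mbbT^n$ such that $\{i : 2d(z_i, 0) \leq p\} \in \mathcal{F}$.
\end{rem}

\begin{thebibliography}{99}

\bibitem{ALWZ} R. Alweiss, S. Lovett, K. Wu, J. Zhang, Improved bounds for the sunflower lemma, {\em Annals of Mathematics} 194 (2021), 795--815.

\bibitem{Aus16} T. Austin, On the failure of concentration for the $\ell_\infty$-ball, {\em Israel Journal of Mathematics} 211 (2016), 221--238.

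\bibitem{Aus18} T. Austin, Measure concentration and the weak Pinsker property, {\em Publications Math\'ematiques de l'IH\'ES} 128 (2018), 1--119.

\bibitem{BEFKS} I. Benjamini, D. Ellis, E. Friedgut, N. Keller, A. Sen, Juntas in the $\ell^1$-grid and Lipschitz maps between discrete tori, {\em Random Structures \& Algorithms} 49 (2016), 253--279.

\bibitem{BLT} G. Blanc, J. Lange, L.-Y. Tan, Provably efficient, succinct, and precise explanations, {\em Advances in Neural Information Processing Systems} 34 (2021).

\bibitem{CT} T. M. Cover, J. A. Thomas, {\em Elements of Information Theory}, second edition, Wiley (2006).

\bibitem{DFR} I. Dinur, E. Friedgut, O. Regev, Independent sets in graph powers are almost contained in juntas, {\em Geometric and Functional Analysis} 18 (2008), 77--97.

\bibitem{Fri} E. Friedgut, Boolean functions with low average sensitivity depend on few coordinates, {\em Combinatorica} 18 (1998), 27--35.

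\bibitem{KKL} J. Kahn, G. Kalai, N. Linial, The influence of variables on Boolean functions, {\em Proceedings of the 29th Symposium on Foundations of Computer Science} (1988), 68--80.

\bibitem{KLLM} P. Keevash, N. Lifshitz, E. Long, D. Minzer, Hypercontractivity for global functions and sharp thresholds, {\em Journal of the American Mathematical Society} 37 (2024), 245--279.

\bibitem{Kop} V. Koponen, A concentration result for multilayer feedforward neural networks, arXiv:2608.15335 (2026).

\bibitem{Mar} K. Marton, A simple proof of the blowing-up lemma, {\em IEEE Transactions on Information Theory} 32 (1986), 445--446.

\bibitem{PP} J. Park, H. T. Pham, A proof of the Kahn--Kalai conjecture, {\em Journal of the American Mathematical Society} 37 (2024), 235--243.

\bibitem{RSG} M. T. Ribeiro, S. Singh, C. Guestrin, Anchors: high-precision model-agnostic explanations, {\em Proceedings of the 32nd AAAI Conference on Artificial Intelligence} (2018).

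\bibitem{Riv} R. L. Rivest, Learning decision lists, {\em Machine Learning} 2 (1987), 229--246.

\bibitem{Ros} M. Rosenblatt, Remarks on a multivariate transformation, {\em Annals of Mathematical Statistics} 23 (1952), 470--472.

\bibitem{WMHK} S. W\"aldchen, J. Macdonald, S. Hauch, G. Kutyniok, The computational complexity of understanding binary classifier decisions, {\em Journal of Artificial Intelligence Research} 70 (2021), 351--387.

\end{thebibliography}

\end{document}
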